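# Trading Places: Regression Discontinuity Design Meets Top Trading Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Centralized school matches break ties with lotteries and with non-lottery variables such as test scores. Abdulkadiroğlu, Angrist, Narita, and Pathak (2022) derive a local propensity score that turns this tie-breaking into a research design. Their theorem concerns deferred acceptance (DA) with a continuum of applicants, and it excludes top trading cycles (TTC). This paper proves a local propensity score theorem for both TTC and DA that holds in every finite market, with no restriction on cutoffs. A finite-sample bound shows that scores computed from realized cutoffs yield consistent instrumental variables estimates, even if cutoffs fail to converge and the number of schools grows. A model with fixed cutoffs cannot deliver these results for TTC. In a twelve-school example with one smoothly distributed tie-breaker, the aggregate TTC assignment remains random as the market grows.

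## 1 Introduction

A district that assigns school seats by algorithm runs many small experiments every year. When two applicants have the same claim on a seat, a *tie-breaker* decides between them. A lottery tie-breaker randomizes the offer. A non-lottery tie-breaker, such as a test score, does nearly the same for applicants close to a cutoff, as in a regression discontinuity (RD) design.

Abdulkadiroğlu, Angrist, Narita, and Pathak (2022), henceforth AANP, combine these sources of variation in a *local propensity score*. Their Theorem 1 gives the probability of an offer conditional on preferences, priorities, and proximity to cutoffs, and shows that this probability is unrelated to other applicant characteristics. The theorem describes DA in a continuum economy with fixed and distinct cutoffs. Their Theorem 2 connects it to data through the convergence of cutoffs, assuming a fixed set of schools and a rich-support condition. TTC, the leading Pareto-efficient alternative to DA (Abdulkadiroğlu and Sönmez, 2003), is explicitly left out.

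One might hope to treat TTC in the same way, by finding its large-market cutoffs and holding them fixed. I show that such cutoffs need not exist. When schools share a tie-breaker, trading can amplify sampling noise until it determines the assignments of a fixed share of the market (Theorem 3). This happens even with infinitely differentiable, nearly uniform tie-breaker densities.

The local score survives, because it does not need a large market. Theorem 1 gives one formula for TTC and DA, valid in every finite market, with an explicit error bound at every bandwidth. The formula is evaluated at *personal cutoffs*, which are computed without the applicant in question. Cutoffs may coincide. For DA with distinct cutoffs, the formula reduces to AANP's.

Theorem 2 shows that the same formula, evaluated at the cutoffs of the observed match, removes omitted variables bias. The result covers TTC and every stable mechanism, and requires neither rich support nor convergent cutoffs. Although TTC has a cutoff for each *pair* of schools, the imbalance per applicant that remains after adjustment is of order $\sqrt{S/N}$, up to logarithms and a smoothing bias. Here $S$ counts schools and $N$ counts applicants.

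The closest econometric work takes the assignment rule to be fixed, at least in the limit. Chen (2023) develops RD inference for DA with data-dependent cutoffs, assuming a fixed set of schools and cutoffs that converge at rate $\sqrt N$. Narita and Yata (2021) define local scores for general algorithms that are fixed functions of each person's own inputs. Vijaykumar (2021) allows many schools, in random serial dictatorship. The estimator used below recenters offers in the manner of Borusyak and Hull (2023).

The analysis also draws on matching theory. Pairwise cutoffs for TTC are due to Leshno and Lo (2021). Their continuum model assumes a joint density for an applicant's ranks at all schools, which shared tie-breakers rule out. Personal cutoffs combine their representation with the menu descriptions of Gonczarowski, Heffetz, and Thomas (2023). The example in Theorem 3 adapts the spirals that Mandelbaum (1989) and Bernard and El Kharroubi (1991) use to show that obliquely reflected paths need not be unique.

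The next section describes the setting. Section 3 introduces personal cutoffs through serial dictatorship. Section 4 presents the score and its use in estimation, and Section 5 presents the example. Proofs are in the appendix.

## 2 Using Match-Generated Offers as Instruments

Each of $S$ schools has a positive number of seats. Applicant $i\in\{1,\dots,N\}$ has priority $\rho_{is}\in\{1,\dots,K,\infty\}$ at school $s$, where $\infty$ means ineligible. She strictly ranks some of the schools at which she is eligible. Her ranking and priorities make up her *type*, $\theta_i$.

She also has tie-breakers $R_i=(R_{i1},\dots,R_{iV})\in(0,1)^V$, of which the first $U$ are lottery numbers. School $s$ uses tie-breaker $v(s)$ and orders applicants by *position*,
$$\pi_{is}=\rho_{is}+R_{iv(s)},$$
with smaller positions preferred. A school with a non-lottery tie-breaker is called *screened*.

DA means the student-proposing algorithm, which finds the applicant-optimal stable matching. TTC works as follows:

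> Each school with an open seat points to the remaining eligible applicant with the best position there. Each remaining applicant points to her favorite ranked school with an open seat, or to herself if there is none. Choose a cycle and *clear* it: its applicants leave, each with a seat at the school she points to, if any. Repeat until no applicant remains.

The TTC assignment does not depend on the order in which cycles are cleared.

Let $D_i(s)$ indicate assignment to $s$, and let $D_{Ai}=\sum_{s\in S_A}D_i(s)$ indicate assignment to a sector of interest, $S_A$. The aim is to use $D_{Ai}$ as an instrument for attendance, $C_i$, in the constant-effects model
$$Y_i=\beta C_i+\eta_i. \tag{1}$$
The vector $W_i$ collects characteristics that assignment cannot change, including $\eta_i$. Types and non-lottery tie-breakers may both be correlated with $W_i$.

Both mechanisms can be described by a *cutoff matrix*, $\xi=(\xi_{bs})\in[0,K+1]^{S\times S}$. Applicant $i$ *qualifies* at $s$ when
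$$\pi_{ib}\le\xi_{bs}\quad\text{for some school } b. \tag{2}$$
Thus $\xi_{bs}$ is the position at $b$ needed to obtain a seat at $s$. A matrix *supports* an applicant's assignment if she receives the best-ranked school at which she qualifies, and is unassigned when there is none.

The observed match is supported by *realized cutoffs*, $\hat\xi$ (Lemma 2). If $s$ has an empty seat, set $\hat\xi_{ss}=K+1$. If $s$ is full, proceed as follows.

- For a stable matching, $\hat\xi_{ss}$ is the worst position among applicants seated at $s$.
- For TTC, take any clearing order. Let $\gamma_b(t)$ be the worst position at $b$ among applicants to whom $b$ points in the first $t$ cycles, or zero if there are none. Set $\hat\xi_{bs}=\gamma_b(t_s)$ for all $b$, where $t_s$ is the step at which $s$ fills.

All other entries are zero.

## 3 From Realized to Personal Cutoffs in Serial Dictatorship

Realized cutoffs are the wrong objects for an exact finite-market theorem. Suppose $N$ applicants with independent uniform test scores compete for $q<N$ seats at one school. Condition on applicant $i$ being within $\delta$ of the realized cutoff, and let $\delta$ shrink. She is the last applicant admitted with probability $1/N$, while her chance of being in the window for any other reason vanishes. Her limiting offer rate is therefore one, rather than one-half. De Chaisemartin and Behaghel (2020) discuss a related problem with waiting lists.

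The remedy is to use the $q$-th best score among the *other* applicants. Applicant $i$ is admitted exactly when she beats this number, and her own score cannot move it. The same device works in serial dictatorship, where applicants choose schools in the order of a single tie-breaker. Run the match without $i$ and record when each school fills. These times determine which schools are open on her turn.

In DA and TTC, an applicant can set off rejections or trades that feed back on her own options. The conclusion nevertheless carries over.

**Proposition 1 (Personal Cutoffs).** *Under DA or TTC, each applicant $i$ has a cutoff matrix $\xi^{(i)}$ that depends only on capacities and on the other applicants' types and tie-breakers, and that supports her assignment whenever her positions do not tie with its entries or with other applicants' positions. Under DA, the matrix is diagonal.*

For DA, this follows readily from classical results. For TTC, the matrix is computed from one run of the algorithm without $i$.

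## 4 The Local Propensity Score in Finite Markets

### 4.1 Assumptions and Main Theorem

The first assumption is AANP's independence and smoothness condition, with the conditioning on characteristics made explicit.

**Assumption 1.** *Conditional on all types and characteristics, $R_1,\dots,R_N$ are independent. Each applicant's lottery numbers are uniform, and independent of one another and of her non-lottery tie-breakers. The non-lottery tie-breakers used by schools at which she is eligible have a joint density $f_i$ that is positive and continuous on the closed unit cube.*

For a bandwidth $\delta>0$, define
$$\omega(\delta)=\max_i\ \sup\{f_i(r)/f_i(r')-1:\ \|r-r'\|_\infty\le2\delta\}.$$
This vanishes as $\delta\to0$. It is $O(\delta)$ for Lipschitz log densities and zero when all tie-breakers are lotteries.

Fix a cutoff matrix $\xi$. For each school $s$ ranked by $i$, the *tie-breaker cutoffs* are
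$$\tau^v_{is}=\max_{b:\,v(b)=v}\min\{1,(\xi_{bs}-\rho_{ib})_+\},$$
where an empty maximum is zero. By (2), she qualifies at $s$ exactly when $R_{iv}\le\tau^v_{is}$ for some $v$.

For non-lottery $v$, classify her as always, conditionally, or never qualified through $v$. Set $t^v_{is}=a$ if $\tau^v_{is}=1$ and $t^v_{is}=n$ if $\tau^v_{is}=0$. Otherwise, set
$$t^v_{is}=\begin{cases}a& \text{if } R_{iv}\le\tau^v_{is}-\delta,\\ c&\text{if } \tau^v_{is}-\delta<R_{iv}\le\tau^v_{is}+\delta,\\ n&\text{if } R_{iv}>\tau^v_{is}+\delta.\end{cases}$$
Collect these labels in $T_i$. Let $I_{iv}\subset(0,1]$ be the interval of values of $R_{iv}$ that produce the same labels. For lotteries, $I_{iv}=(0,1]$.

AANP's *most informative disqualification* extends to any set $B$ of ranked schools as $MID^v_i(B)=\max_{s\in B}\tau^v_{is}$. The local rate of disqualification at all schools in $B$ is
$$\Gamma_i(B)=\prod_{v=1}^V\frac{|I_{iv}\cap(MID^v_i(B),1]|}{|I_{iv}|},$$
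where $|\cdot|$ denotes length. Writing $B_{is}$ for the schools $i$ prefers to $s$, define the *local score*
$$\psi_{is}(\xi)=\Gamma_i(B_{is})-\Gamma_i(B_{is}\cup\{s\}). \tag{3}$$
The score is zero at unranked schools.

Once $\delta$ is small, windows around distinct cutoffs are disjoint and lie inside $(0,1)$. Each non-lottery factor in $\Gamma_i$ is then $0$, $0.5$, or $1$. Consequently $\Gamma_i(B)=\sigma_i(B)\lambda_i(B)$, where
$$\lambda_i(B)=\prod_{v\le U}\big(1-MID^v_i(B)\big),\qquad \sigma_i(B)=\begin{cases}0&\text{if } t^v_{is}=a\text{ for some } s\in B,\ v>U,\\ 0.5^{\,m_i(B)}&\text{otherwise,}\end{cases}$$
and $m_i(B)$ counts the tie-breakers $v>U$ with $t^v_{is}=c$ for some $s\in B$.

Let $\mathcal F_i$ consist of all types, all characteristics (including $W_i$), and the tie-breakers of applicants other than $i$.

**Theorem 1 (Local Propensity Score for TTC and DA in Finite Markets).** *Suppose seats in a finite market are assigned by TTC or DA, and that Assumption 1 holds. Compute $T_i$ and $\psi_{is}$ at the personal cutoffs $\xi^{(i)}$. For every applicant $i$, ranked school $s$, and bandwidth $\delta>0$,*
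$$\big|E[D_i(s)\mid\mathcal F_i,T_i]-\psi_{is}\big|\le\omega(\delta)\,\psi_{is}(1-\psi_{is}).$$
*In particular, for every $T$ that has positive probability given $\mathcal F_i$ at all small bandwidths,*
$$\lim_{\delta\to0}E[D_i(s)\mid\mathcal F_i,T_i=T]=\sigma_i(B_{is})\lambda_i(B_{is})-\sigma_i(B_{is}\cup\{s\})\lambda_i(B_{is}\cup\{s\}). \tag{4}$$

The right side of (4) involves neither $W_i$ nor the unknown densities. By iterated expectations, conditioning on the scalar score therefore makes offers locally independent of characteristics.

AANP's formula is the diagonal case. Under DA, adding $s$ to $B_{is}$ changes only the factor for $v(s)$. The score is then $\sigma_i(B_{is})\lambda_i(B_{is})$ multiplied by:

- one if the applicant surely qualifies at $s$, and zero if she surely does not;
- $\max\{0,(\tau-MID)/(1-MID)\}$ if she is marginal at a lottery school, where $\tau=\tau_{is}^{v(s)}$ and $MID=MID_i^{v(s)}(B_{is})<1$;
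- $0.5$ if she is in the window at a screened school whose cutoff is distinct from the others.

TTC adds new experiments. Consider an applicant who ranks one screened school, and who can trade into it through a lottery school when her lottery number is below $\ell$. Her score is $1$ if her test result is well on the qualifying side of the screened cutoff, $(1+\ell)/2$ if it is near the cutoff, and $\ell$ otherwise. Under DA, the last of these would be zero.

### 4.2 Score Estimation from Realized Cutoffs

Theorem 1 concerns one applicant at a time. Estimation requires control of sums over applicants, whose offers are dependent. For this purpose I use the cutoffs of the observed match.

**Assumption 2.** *Each applicant ranks at most $L$ schools. The schools at which she is eligible use at most $L$ distinct tie-breakers, each with marginal density at most $\bar f$ given types and characteristics. The bandwidth satisfies $\omega(\delta)\le1$.*

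Compute $\hat T_i$ and $\hat\psi_{Ai}=\sum_{s\in S_A}\psi_{is}(\hat\xi)$ at the realized cutoffs. Let $w_i(T,\psi)\in[-1,1]$ be weights that are 1-Lipschitz in $\psi$ and may depend in any way on types and characteristics. With $\hat w_i=w_i(\hat T_i,\hat\psi_{Ai})$, define the *imbalance* and the *effective sample size* as
$$\Delta=\Big|\sum_i\hat w_i(D_{Ai}-\hat\psi_{Ai})\Big|,\qquad \hat n_w=\sum_i|\hat w_i|\,\hat\psi_{Ai}(1-\hat\psi_{Ai}).$$

Finally, let $d$ count the relevant cutoffs. For a stable matching, $d=S$. For TTC, $d\le S^2$ is the number of pairs $(b,s)$ such that some applicant ranks $s$ and is eligible at $b$.

**Theorem 2 (Finite-Sample Balance).** *Maintain Assumptions 1 and 2, and let $\alpha\in(0,1)$. There is a constant $C$, depending only on $K$, $L$, and $\bar f$, such that each of the following holds with probability at least $1-\alpha$.*

*(a) Under TTC or any mechanism that selects a stable matching,*
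$$\Delta\le\omega(\delta)\hat n_w+C\big(\sqrt{\hat n_wh}+h\big),\qquad h=d\log(2+N/d)+\log(1/\alpha).$$

*(b) Under TTC,*
$$\Delta\le\omega(\delta)\hat n_w+C\sqrt{Nh'}\,\log(2+N/S),\qquad h'=S\log(2+d/S)+\log(1/\alpha).$$

To compare this with AANP's consistency theorem, fix the schools and let the weight indicate a type-and-label cell. Part (a) says that the offer rate among the $N_{\theta T}$ applicants in the cell differs from their estimated score by $O_p(\omega(\delta)+\sqrt{\log N/N_{\theta T}})$. The score itself need not converge.

Part (b) matters when schools are numerous. If $d=S^2$, part (a) is informative only when $S^2$ is small relative to $N$. Indeed, Gonczarowski and Thomas (2024) show that an exact public description of a TTC match can require about $\min\{N,S^2\}$ bits. Part (b) uses the fact that an approximate description is much shorter.

Suppose each applicant is eligible at a bounded number of schools, so that $d=O(N)$ under TTC. Theorem 2 then gives $\Delta/N\to0$ in probability, for all the mechanisms it covers, whenever $\omega(\delta)\to0$ and $S/N\to0$.

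This growth condition cannot be weakened. Take $S$ separate one-seat lottery schools, each with its own $k\ge2$ applicants, and let $S_A$ contain them all. An applicant's estimated score is the winning number at her school, which has mean $1/(k+1)$. With unit weights, $\Delta/N$ converges to $1/[k(k+1)]>0$.

### 4.3 Estimating Treatment Effects

The recentered offer yields the instrumental variables estimator
$$\hat\beta=\frac{\sum_i(D_{Ai}-\hat\psi_{Ai})Y_i}{\sum_i(D_{Ai}-\hat\psi_{Ai})C_i}.$$
Write $\hat n=\sum_i\hat\psi_{Ai}(1-\hat\psi_{Ai})$ and $h_0=d\log(2+N/d)$.

**Corollary 1.** *Consider any sequence of markets covered by Theorem 2, with $K$, $L$, and $\bar f$ fixed. Suppose (1) holds with uniformly bounded $\eta_i$, and that there is a first stage, meaning $\hat n/\sum_i(D_{Ai}-\hat\psi_{Ai})C_i=O_p(1)$. Then*
$$\hat\beta-\beta=O_p\Big(\omega(\delta)+\sqrt{h_0/\hat n}+h_0/\hat n\Big).$$
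*Under TTC, it is also true that*
$$\hat\beta-\beta=O_p\Big(\omega(\delta)+\sqrt{NS\log(2+d/S)}\,\log(2+N/S)\big/\hat n\Big).$$

This follows from Theorem 2 with weights proportional to $\eta_i$. Under full compliance, the first-stage condition holds automatically whenever the relevant bound tends to zero. To see this, apply the theorem to the right side of
$$\sum_i(D_{Ai}-\hat\psi_{Ai})D_{Ai}-\hat n=\sum_i(1-\hat\psi_{Ai})(D_{Ai}-\hat\psi_{Ai}).$$

With a fixed set of screened schools and $\hat n$ of order $N\delta$, the estimator is consistent when $\omega(\delta)\to0$ and $N\delta/\log N\to\infty$. The last requirement exceeds AANP's bandwidth condition by a logarithm.

## 5 A Large Market That Does Not Settle Down

The preceding results make no use of large-market cutoffs. For TTC, there may be none to use.

**Theorem 3 (Persistent Aggregate Randomness in TTC).** *For every $\kappa>0$, there is a sequence of markets with twelve schools, $K=2$, one non-lottery tie-breaker, and $n$ applicants of each of six fixed types, with the following properties.*

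*(i) Capacities are fixed multiples of $n$, rounded down. Tie-breakers are independent, with type-specific densities that do not depend on $n$, are infinitely differentiable, and lie within $\kappa$ of one.*

*(ii) There are a type, a school, a tie-breaker interval of positive length, and $p_*>0$ such that, for all large $n$, each of two events has probability at least $p_*$. In the first, TTC seats at that school every applicant of that type whose tie-breaker is in the interval. In the second, TTC leaves all of these applicants unassigned.*

Under nonrandom cutoffs, the law of large numbers makes the share of these applicants seated at the school concentrate around its mean. No sequence of nonrandom cutoff matrices can therefore support all but $o_p(n)$ of the TTC assignments. Theorems 1 and 2 still apply.

In the example, six types trade around a ring. Three of the schools give top priority to two types each, and so can shorten the ring. Whether a school does so depends on the gap between the best remaining tie-breakers of its two types. When one gap turns negative, short cycles clear until it closes, and this moves the other two gaps by equal and opposite amounts.

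If the three shortcuts are used in rotation, each round turns a perturbation $(x,y)$ of the gaps into $(y-x,x)$. Up to signs, this is the Fibonacci recursion, so perturbations grow by the golden ratio. A smooth density can fit infinitely many rounds into a bounded range of scores. Sampling noise of order $n^{-1/2}$ passes through a multiple of $\log n$ rounds and emerges at order one.

## 6 Summary and Open Questions

AANP's local propensity score depends on neither deferred acceptance nor a continuum of applicants. At personal cutoffs, it is the exact limiting offer probability in every finite TTC or DA market. At realized cutoffs, it yields consistent instrumental variables estimates in markets with many schools and in markets with no deterministic limit.

Three questions remain. Theorem 2 gives rates but no limiting distribution, so it does not justify conventional standard errors. The growth condition shown to be sharp concerns imbalance per applicant, and part (b) may be conservative when only a shrinking share of applicants has assignment risk. Finally, the densities in Theorem 3 are carefully tuned, and it would be useful to know whether TTC has a deterministic limit for generic densities.

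# Appendix

Throughout, types and characteristics are held fixed, ties are ignored since they have probability zero, and $\omega=\omega(\delta)$.

## A Proof of Theorem 1

For a cutoff matrix $\xi$, let $D_i(\xi)$ indicate that the best-ranked school at which $i$ qualifies is in $S_A$. Let $\psi_i(\xi)=\sum_{s\in S_A}\psi_{is}(\xi)$.

**Lemma 1.** *For nonrandom $\xi$, $\big|E[D_i(\xi)\mid T_i]-\psi_i(\xi)\big|\le\omega\,\psi_i(\xi)(1-\psi_i(\xi))$.*

*Proof.* Conditioning on $T_i$ restricts $R_i$ to the box $\prod_vI_{iv}$. Condition also on every non-lottery coordinate that has no label $c$. For such a coordinate, the labels settle all comparisons with cutoffs, and its factor in $\Gamma_i(B)$ equals $1\{R_{iv}>MID^v_i(B)\}$.

Every remaining non-lottery coordinate ranges over an interval of length at most $2\delta$. The conditional density of the remaining coordinates, lotteries included, therefore varies by a factor of at most $1+\omega$ over their box.

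If this density were constant, the coordinates would be independent, and $\Gamma_i(B)$ would be the probability of qualifying at no school in $B$. By (3), the event $D_i(\xi)=1$ thus occupies a fraction $\psi=\psi_i(\xi)$ of the box. The claim is immediate if $\psi\in\{0,1\}$. Otherwise, let $\mu_1$ and $\mu_0$ be the average densities on the event and on its complement. The probability of the event differs from $\psi$ by
$$\frac{\psi\mu_1}{\psi\mu_1+(1-\psi)\mu_0}-\psi=\psi(1-\psi)\frac{\mu_1-\mu_0}{\psi\mu_1+(1-\psi)\mu_0}.$$
The last fraction is at most $\omega$ in absolute value. Averaging over the additional conditioning variables finishes the proof. ∎

*Proof of Proposition 1 for DA.* Two classical facts are used. No applicant gains by misreporting her ranking under DA (Dubins and Freedman, 1981; Roth, 1982). All stable matchings assign the same set of applicants (Roth, 1984).

Fix the other applicants, and suppose $i$ ranks only $s$ and has position $x$ there. If she is unassigned, the matching remains stable when $x$ increases, so she remains unassigned. Let $\xi^{(i)}_{ss}$ be the supremum of the $x\in(0,K+1)$ at which she is seated, and set the off-diagonal entries to zero.

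Now restore her actual ranking. If she receives $s$, she would also receive it by ranking only $s$. Otherwise, an applicant who wants only $s$ could gain by misreporting. If she prefers $s'$ to her assignment, she would not receive $s'$ by ranking it alone. Apart from ties, she therefore qualifies at her assigned school, if any, and at no school she prefers. ∎

*Proof of Proposition 1 for TTC.* Consider first the market without $i$. Two cycles available at the same time are disjoint, and clearing one leaves the other available. By induction on the number of applicants, every complete run therefore clears the same set of cycles, $\mathcal C$.

Call $G'\in\mathcal C$ a *prerequisite* of $G\in\mathcal C$ if either

- $G'$ contains an applicant whom some school in $G$ places ahead of the applicant it points to in $G$; or
- $G'$ passes through a school that some applicant in $G$ prefers to her assignment.

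After a partial run, an uncleared cycle $G\in\mathcal C$ is available exactly when all its prerequisites have been cleared. For necessity, note that the applicants placed ahead must have left and the preferred schools must be full. For sufficiency, note that these preferred schools fill in a complete run, so they are full once all cycles through them have cleared. The applicants in $G$ remain, and its schools have seats because $\mathcal C$ respects capacities.

Call a subset of $\mathcal C$ *closed* if it contains the prerequisites of its members. If $s$ fills, let $P_s$ be the smallest closed set containing all cycles through $s$. Let $\xi^{(i)}_{bs}$ be the worst position at $b$ among applicants to whom $b$ points in cycles of $P_s$, or zero if there are none. If $s$ does not fill, let $\xi^{(i)}_{ss}=K+1$ and set the rest of that column to zero.

Now insert $i$. Call a cycle *blocked* if one of its schools places $i$ ahead of the applicant it points to in that cycle. While $i$ remains, a cycle that omits her is available exactly when it is unblocked and would be available in her absence.

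Clear such cycles until none is left. The result is a closed set $P^*$ of unblocked cycles. It contains every closed set of unblocked cycles, since otherwise the first missing member, in the order of a complete run, would be available.

Some cycle is available as long as an applicant remains, so the next one contains $i$. She receives her favorite ranked school that is not yet full, if any. School $s$ is full at this point exactly when it fills in $\mathcal C$ and $P_s\subset P^*$. That inclusion holds exactly when no cycle in $P_s$ is blocked, which means $\pi_{ib}>\xi^{(i)}_{bs}$ for all $b$. The ranked schools still open are therefore those at which she qualifies. ∎

To obtain Theorem 1, condition on $\mathcal F_i$. This fixes $\xi^{(i)}$ and leaves the distribution of $R_i$ unchanged. Apply Proposition 1 and Lemma 1 with $S_A=\{s\}$. Equation (4) follows because $\omega(\delta)\to0$ and $\Gamma_i=\sigma_i\lambda_i$ for small $\delta$. ∎

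## B Proof of Theorem 2

The proof bounds the imbalance simultaneously over all possible cutoff matrices, by bracketing and chaining. The letter $C$ denotes constants that depend only on $K$, $L$, and $\bar f$. Matrices are identified with their $d$ relevant entries.

**Lemma 2.** *Realized cutoffs support every applicant's assignment.*

*Proof.* In a stable matching, an applicant qualifies at her own school. Any school she prefers is full of applicants with better positions, so she does not qualify there.

Under TTC, she receives the best ranked school that is open when she leaves. Schools that never fill are open, and she qualifies at them. For a ranked school $s$ that fills, it remains to show that she leaves by step $t_s$ exactly when $\pi_{ib}\le\gamma_b(t_s)$ for some $b$.

If she leaves by step $t_s$, she does not point to herself. Some school $b$ points to her in her cycle, and the inequality holds for $b$. Conversely, if the inequality holds, then by step $t_s$ school $b$ has cleared a cycle pointing to her or to someone behind her. In either case she has left. ∎

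Define
$$Z_i(\xi)=w_i\cdot(D_i(\xi)-\psi_i(\xi)),\qquad \nu_i(\xi)=|w_i|\,\psi_i(\xi)(1-\psi_i(\xi)),\qquad \nu(\xi)=\sum_i\nu_i(\xi),$$
with $w_i$ evaluated at the labels and score generated by $\xi$. By Lemma 2, $\Delta=|\sum_iZ_i(\hat\xi)|$. Also, $\hat n_w=\nu(\hat\xi)$.

**Lemma 3.** *For nonrandom $\xi$ and $u>0$, with probability at least $1-2e^{-u}$,*
$$\Big|\sum_iZ_i(\xi)\Big|\le\omega\nu(\xi)+3\sqrt{\nu(\xi)u}+2u.$$

*Proof.* Condition on all labels. The $Z_i$ remain independent, and the $\nu_i$ are constants. Lemma 1 gives $|EZ_i|\le\omega\nu_i$. Since
$$E(D_i-\psi_i)^2=\psi_i(1-\psi_i)+(ED_i-\psi_i)(1-2\psi_i),$$
it also gives $EZ_i^2\le2\nu_i$.

The inequality $e^z\le1+z+z^2$ for $|z|\le1$ now implies
$$Ee^{\pm xZ_i}\le\exp\{(x\omega+2x^2)\nu_i\}\qquad(0<x\le1).$$
By Markov's inequality, $|\sum_iZ_i|\le\omega\nu+2x\nu+u/x$ with probability at least $1-2e^{-u}$. Take $x=\min\{1,\sqrt{u/(2\nu)}\}$. ∎

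Next, let $\varepsilon=2^{-j}$ for an integer $j\ge0$. *Rounding at mesh $\varepsilon$* leaves multiples of $\varepsilon$ unchanged and moves every other number to the midpoint of its grid interval. Rounding is monotone and preserves strict and weak comparisons with integers. Rounding at mesh $\varepsilon$ and then at mesh $2\varepsilon$ is the same as rounding at mesh $2\varepsilon$.

**Lemma 4.** *For each matrix $\zeta$ rounded at mesh $\varepsilon$, there are independent variables $H_i(\zeta)\in[0,4]$ with $EH_i(\zeta)\le C\varepsilon$ such that, for every $\xi$ that rounds to $\zeta$,*
$$|Z_i(\xi)-Z_i(\zeta)|+|\nu_i(\xi)-\nu_i(\zeta)|\le H_i(\zeta).$$

*Proof.* Only the at most $L$ tie-breakers used at $i$'s eligible schools matter, so she has at most $L^2$ relevant cutoffs $\tau^v_{is}$. Each moves by at most $\varepsilon$ between $\zeta$ and $\xi$, and whether it equals zero or one does not change.

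Let $O_i$ be the event that some relevant $R_{iv}$ is within $\varepsilon$ of $\tau^v_{is}$ or $\tau^v_{is}\pm\delta$, computed at $\zeta$. Then $P(O_i)\le6L^2\bar f\varepsilon$.

Outside $O_i$, both $D_i$ and $T_i$ agree at $\xi$ and $\zeta$. The endpoints of $I_{iv}$ move by at most $\varepsilon$. The numerator and denominator of the $v$-th factor of $\Gamma_i$ therefore move by at most $2\varepsilon$, and the factor moves by at most $4\varepsilon/|I_{iv}(\zeta)|$. Since $\psi_i$ is a sum of at most $L$ differences of products of such factors,
$$|\psi_i(\xi)-\psi_i(\zeta)|\le8L\varepsilon\sum_v|I_{iv}(\zeta)|^{-1},$$
where the sum runs over relevant tie-breakers.

Given $D_i$ and $T_i$, both $Z_i$ and $\nu_i$ are 2-Lipschitz in $\psi_i$. We may thus take
$$H_i(\zeta)=4\min\Big\{1,\ 1_{O_i}+8L\varepsilon\sum_v|I_{iv}(\zeta)|^{-1}\Big\},$$
which depends only on $R_i$. The interval $I_{iv}(\zeta)$ has at most $2L+1$ possible values, each with probability at most $\bar f$ times its length. Hence $E|I_{iv}(\zeta)|^{-1}\le(2L+1)\bar f$, which gives the bound on the mean. ∎

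Bernstein's inequality will be used in the following form. If independent variables are bounded by 4 in absolute value and their second moments sum to at most $\varsigma^2$, their centered sum exceeds $C(\varsigma\sqrt u+u)$ with probability at most $e^{-u}$. In particular, with probability at least $1-e^{-u}$,
$$\sum_iH_i(\zeta)\le C(N\varepsilon+u). \tag{5}$$

*Proof of part (a).* If $d>N$, the claim follows from $\Delta\le N$. Otherwise choose a dyadic $\varepsilon\in(d/(2N),d/N]$. There are at most
$$(2(K+1)/\varepsilon+1)^d\le\exp\{Cd\log(2+N/d)\}$$
rounded matrices. With $u$ a large enough multiple of $h$, Lemma 3 and (5) hold for all of them with probability at least $1-\alpha$.

On this event, let $\zeta$ be the rounding of $\hat\xi$. Lemma 4 gives $\nu(\zeta)\le\hat n_w+Ch$ and $\Delta\le|\sum_iZ_i(\zeta)|+Ch$. Substituting in Lemma 3 and using $\omega\le1$ proves (a). ∎

Part (b) needs a better count.

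**Lemma 5.** *Across all tie-breaker realizations and clearing orders, realized TTC cutoffs have at most $\exp\{CS\log(2+d/S)/\varepsilon\}$ distinct roundings at mesh $\varepsilon$.*

*Proof.* A rounded entry takes one of $m=2(K+1)/\varepsilon+1$ values. Form a bipartite graph with a vertex for each school $s$, and a vertex $(b,g)$ for each school $b$ and rounded value $g$. Join $s$ to $(b,g)$ when $(b,s)$ is a relevant pair. This nonrandom graph has $S(m+1)$ vertices and $dm$ edges.

A run of TTC attaches a time to each vertex. The time of $s$ is $t_s$. The time of $(b,g)$ is the first $t\ge0$ at which the rounding of $\gamma_b(t)$ is at least $g$. Either time may be infinite.

Orient an edge toward $s$ if the time of $(b,g)$ is at most $t_s$, and away from $s$ otherwise. The orientation is acyclic, because time never falls along an edge and strictly rises along edges that leave a school. Since each $\gamma_b$ is nondecreasing, the orientation and the set of full schools determine the rounded cutoffs.

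An acyclic orientation is determined by its out-degrees, an observation behind the bound of Manber and Tompa (1984). Indeed, the edges on which two orientations with equal out-degrees disagree form a subgraph in which each vertex has equal in-degree and out-degree. If this subgraph is nonempty, it contains a directed cycle.

By the inequality of arithmetic and geometric means, the number of roundings is therefore at most
$$2^S\prod_{\text{vertices}}(1+\text{degree})\le2^S(1+2d/S)^{S(m+1)}.\qquad∎$$

*Proof of part (b).* The claim is trivial if $h'\ge N$. Otherwise let $j^*$ be the smallest integer with $2^{-j^*}\le\sqrt{h'/N}$. Fix a sign, and put
$$X_i(\xi)=\pm Z_i(\xi)-\omega\nu_i(\xi),\qquad \bar X(\xi)=\sum_i\big(X_i(\xi)-EX_i(\xi)\big),$$
where expectations treat $\xi$ as fixed. Lemma 1 gives $EX_i(\xi)\le0$.

Let $\Xi_j$ be the set of roundings in Lemma 5 at mesh $2^{-j}$, and let $u_j$ be a large multiple of $2^jh'$. For $\zeta\in\Xi_j$ with $j\ge1$, write $\zeta'$ for its rounding at the next coarser mesh. By Lemma 4, $X_i(\zeta)-X_i(\zeta')$ is bounded by 4 and has second moment at most $C2^{-j}$.

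Bernstein's inequality, Lemma 5, and a union bound show that, with probability at least $1-\alpha$, the following hold for both signs:
$$\begin{aligned}
\bar X(\zeta)&\le C(\sqrt{Nu_0}+u_0)&&\text{for all }\zeta\in\Xi_0,\\
\bar X(\zeta)-\bar X(\zeta')&\le C(\sqrt{N2^{-j}u_j}+u_j)&&\text{for all }\zeta\in\Xi_j,\ 1\le j\le j^*,\\
\textstyle\sum_iH_i(\zeta)&\le C(N2^{-j^*}+u_{j^*})&&\text{for all }\zeta\in\Xi_{j^*}.
\end{aligned}$$
Each right side is at most $C\sqrt{Nh'}$.

Let $\zeta$ be the rounding of $\hat\xi$ at mesh $2^{-j^*}$. Summing along its successive coarser roundings gives
$$\sum_iX_i(\hat\xi)\le\bar X(\zeta)+\sum_iH_i(\zeta)\le C(j^*+2)\sqrt{Nh'}.$$
Since $h'\ge S\log2$, we have $j^*+2\le C\log(2+N/S)$. This proves (b). ∎

## C Proof of Theorem 3

Notation introduced in this appendix is local to it. Types $\theta$ are indexed modulo 6, the index $k$ is taken modulo 3, and $n$ is a multiple of 4. Let $\varphi=(1+\sqrt5)/2$. For a small $a>0$ and integers $j\le1$, put
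$$A_j=a\varphi^j,\qquad t_j=\frac1{10-j}.$$
For $j\le0$, put $\ell_j=t_{j+1}-t_j$.

Constants in $O(\cdot)$ are absolute. We choose $a$ small, then a tolerance $\iota>0$ small, and then $n$ large.

### C.1 The Market

Each type has a *home school* $h_\theta$ with $n/4$ seats, at which only that type is eligible. Each also has a *ring school* $s_\theta$. School $s_\theta$ gives priority 1 to type $\theta+1$ and, if $\theta$ is odd, to type $\theta+4$. It gives priority 2 to type $\theta$. Other types are ineligible.

Type $\theta$ ranks $h_\theta$ first and $s_\theta$ second. Type 0 also ranks $s_5$ third. School $s_0$ has $n/4$ seats, $s_5$ has $\lfloor n(1/4+A_1)\rfloor$ seats, and the other ring schools have $n$ seats each.

Fix a smooth function $\chi:\mathbb R\to[-\varphi,2]$ that equals $0$ on $(-\infty,1/6]$, equals $-\varphi$ on $[1/3,2/3]$, and equals $2$ on $[5/6,\infty)$. Define
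$$g_k(t)=\sum_{j\le0,\ j\equiv k\ (\mathrm{mod}\ 3)}A_j\,\chi\!\left(\frac{t-t_j}{\ell_j}\right).$$
Since $\sum_jA_j\ell_j^{-m}<\infty$ for every $m$, each $g_k$ is smooth. It vanishes for $t\le0$. The identity $\varphi^3-1=2\varphi$ gives
$$2\sum_{m\ge1}A_{j-3m}=A_j/\varphi. \tag{6}$$

Even types have uniform tie-breakers. Type $2k+3$ has quantile function
$$x\mapsto x+\vartheta(x)g_k(x-1/4),$$
where $\vartheta$ is a fixed smooth function that equals one on $[0,3/4]$ and vanishes near 1. For small $a$, the resulting densities are positive, smooth, and within $\kappa$ of one. This proves (i).

### C.2 Trading Around the Ring

Clear home-school cycles first. These remove the best $n/4$ applicants of each type.

Thereafter, let $z_k$ be the best remaining tie-breaker of type $2k+3$ minus that of type $2k$. School $s_{2k-1}$ points to type $2k$ if $z_k>0$, and to type $2k+3$ if $z_k<0$. While all ring schools are open and every type has applicants left, two kinds of cycle will be used.

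- If all three gaps are positive, the *long cycle* is available. It removes one applicant of each type.
- If $z_k<0$ and $z_{k+2}>0$, *short cycle $k$* is available. It removes one applicant of each of the types $2k+3$, $2k+4$, and $2k+5$.

Let $nu$ and $ny_k$ count the long cycles and the short cycles $k$ cleared so far. Let $nm_\theta$ count the type-$\theta$ applicants they remove. Then
$$m_{2k}=u+y_{k+1},\qquad m_{2k+3}=u+y_k+y_{k-1}. \tag{7}$$

Transform the tie-breakers of type $\theta$ by their distribution function, and denote the order statistics by $U_\theta(1)<\dots<U_\theta(n)$. For $0\le t\le1/2$, let
$$e_\theta(t)=U_\theta(n/4+\lfloor nt\rfloor+1)-1/4-t.$$
The uniform quantile process converges weakly, in the supremum norm, to a Brownian bridge (van der Vaart, 1998, Chapter 21). Hence the processes $\sqrt n\,e_\theta$ converge to independent Brownian bridges evaluated at $1/4+t$.

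Call $c_\theta=m_\theta+e_\theta(m_\theta)$ the *clock* of type $\theta$. While all $m_\theta$ and $c_\theta$ are below $1/2$, as they will be,
$$z_k=y_k+y_{k-1}-y_{k+1}+g_k(c_{2k+3})+e_{2k+3}(m_{2k+3})-e_{2k}(m_{2k}). \tag{8}$$
Let $\bar z_k$ be the right side of (8) with its last two terms replaced by $e_{2k+3}(0)-e_{2k}(0)$.

### C.3 Two Events

Let $J$ be the multiple of 6 with $1\le\sqrt nA_J<\varphi^6$, so that $J\to-\infty$. For $J\le j\le0$, put
$$\eta_j=\frac1n+\max_\theta\sup_{0\le t\le2t_{j+1}}|e_\theta(t)-e_\theta(0)|.$$
For $p\in\{1,3/2\}$, set $(b_0,b_1,b_2)=(p,3/2,7/3)$. Let $\mathcal E(p)$ be the event that
$$|e_{2k}(0)|\le\iota A_J,\qquad|e_{2k+3}(0)-(b_k-\varphi^{k-1})A_J|\le\iota A_J\qquad(k=0,1,2), \tag{9}$$
and
$$\sum_{j=J}^0\eta_j/A_j\le\iota,\qquad\max_\theta\sup_t|e_\theta(t)|\le\iota a. \tag{10}$$

Condition (9) asks the six independent, asymptotically normal variables $\sqrt n\,e_\theta(0)$ to fall in intervals of length at least $2\iota$ within a bounded set. Its probability is bounded away from zero for large $n$.

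Condition (10) has probability tending to one. For its first part, note that
$$\sum_j\eta_j/A_j\le\sum_{m=0}^{-J}\varphi^{-m}\sqrt n\,\eta_{J+m}.$$
Here $\max_j\sqrt n\,\eta_j=O_p(1)$. For each fixed $m$, $\sqrt n\,\eta_{J+m}\to0$ in probability, because $t_{J+m+1}\to0$ and the limit processes are continuous. The second part of (10) is immediate.

Both events $\mathcal E(p)$ therefore have probability at least some $p_*>0$ for all large $n$. The rest of the argument is deterministic on $\mathcal E(p)$.

### C.4 Amplification

*Phase $j$* starts just after long cycle number $\lceil nt_j\rceil$ and ends just after long cycle number $\lceil nt_{j+1}\rceil$. We show, by induction over cleared cycles, that only long cycles are used before phase $J$. We also show that each phase $j\in\{J,\dots,0\}$ uses only long cycles and at most $2nA_j$ copies of short cycle $j$.

**Control of the clocks.** As long as these claims hold, (7), (9), and (10) imply that in phase $j$,
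$$|m_\theta-u|+|c_\theta-u|+1/n=O(A_j)<\ell_{j-1}/6,\qquad|z_k-\bar z_k|\le2\eta_j. \tag{11}$$
The strict inequality holds for small $a$ because $\varphi^j/\ell_{j-1}$ is bounded. The bound on $|m_\theta-u|$ comes first, from (7), and it gives $m_\theta\le2t_{j+1}$, so that $\eta_j$ controls the noise. Before phase $J$, (11) holds with $j=J$.

By (11), only the term indexed by $j$ in the functions $g_k$ can change during phase $j$. Evaluated at the relevant clock, this term is $0$ at the start of the phase and $2A_j$ at the end. It equals its minimum, $-\varphi A_j$, when $u$ is within $1/n$ of $(t_j+t_{j+1})/2$.

**Before phase $J$.** By (6), while its term $j$ is varying, $g_k$ is at least $A_j/\varphi-\varphi A_j=-A_j$. Between such stretches it is nonnegative. Hence $g_k(c_{2k+3})\ge-A_{J+k-3}$ before phase $J$, for $k=0,1,2$. With all $y_k=0$, (8) and (9) give
$$z_k\ge\big(b_k-\varphi^{k-1}-\varphi^{k-3}-O(\iota)\big)A_J\ge(0.09-O(\iota))A_J>0.$$
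The long cycle is thus always available.

Write the state at the start of phase $j$ as
$$(\bar z_j,\bar z_{j+1},\bar z_{j+2})=A_j(p_j,q_j,r_j),$$
with subscripts on $\bar z$ taken modulo 3. By (6), $g_k(t_J)=\varphi^{k-1}A_J$ for $k=0,1,2$. Therefore
$$(p_J,q_J,r_J)=(p,3/2,7/3)+O(\iota).$$

**One phase.** Suppose that
$$1/2\le p_j\le1.6,\qquad q_j\ge1/2,\qquad r_j\ge2. \tag{12}$$
Let $nY$ count the copies of short cycle $j$ cleared so far in phase $j$. By (8),
$$\bar z_j\ge(p_j-\varphi)A_j+Y,\qquad\bar z_{j+1}=q_jA_j+Y,\qquad\bar z_{j+2}=r_jA_j-Y.$$
The first relation is an equality at the middle of the phase.

Short cycle $j$ is cleared only when $z_j<0$. It follows that $Y\le(\varphi-p_j)A_j+3\eta_j$ throughout. This keeps $Y$ well below $2A_j$, and keeps $z_{j+1}$ and $z_{j+2}$ positive. At every step, then, either the long cycle or short cycle $j$ is available, as the induction requires.

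A long cycle is cleared at the middle of the phase. At that moment $z_j>0$, so $Y\ge(\varphi-p_j)A_j-2\eta_j$. The final value of $Y$ is therefore $(\varphi-p_j)A_j+O(\eta_j)$, and the final value of $\bar z_j$ is $(\varphi+2)A_j+O(\eta_j)$. Since $\varphi+2=\sqrt5\,\varphi$,
$$(p_{j+1},q_{j+1},r_{j+1})=\Big(1+\frac{q_j-p_j}\varphi,\ \frac{p_j+r_j-\varphi}\varphi,\ \sqrt5\Big)+O(\eta_j/A_j). \tag{13}$$

**All phases.** Let $x_j=(p_j-1,q_j-1)$. Condition (12) holds at $J$, and (13) gives $x_{J+1}=x^*(p)+O(\iota)$, where
$$x^*(p)=\varphi^{-1}\big(3/2-p,\ p+7/3-2\varphi\big).$$
For both values of $p$, this vector has Euclidean norm below $0.4$.

For $j>J$, substitute the third coordinate of (13) into the second and use $\sqrt5=2\varphi-1$. This yields
$$x_{j+1}=Mx_j+O\Big(\frac{\eta_j}{A_j}+\frac{\eta_{j-1}}{A_{j-1}}\Big),\qquad M=\frac1\varphi\begin{pmatrix}-1&1\\1&0\end{pmatrix}.$$
The matrix $M$ is symmetric, with eigenvalues $-1$ and $\varphi^{-2}$. By (10), the errors sum to $O(\iota)$. Thus $\|x_j\|<1/2$ for every $j>J$, condition (12) persists, and the induction runs through phase 0.

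The eigenvalue $-1$ has eigenvector $(\varphi,-1)$. Since $-J$ is even, $x_1$ equals the orthogonal projection of $x^*(p)$ on this vector, up to $O(\iota)+o(1)$. The first coordinate of the projection is $(\varphi,-1)\cdot x^*(p)/\sqrt5$. To three decimals, this is $0.197$ for $p=1$ and $-0.165$ for $p=3/2$.

At the end of phase 0, add the expressions for $\bar z_0$ and $\bar z_1$. By (6), $g_0(t_1)=\varphi A_1$ and $g_1(t_1)=A_1/\varphi$, and these sum to $\sqrt5A_1$. Hence
$$2y_0=(r_1+p_1-\sqrt5)A_1+O(A_J).$$
Since $r_1=\sqrt5+O(\iota)$, for small $\iota$ and large $n$,
$$y_0/A_1\in(0.58,0.62)\ \text{ on }\mathcal E(1),\qquad y_0/A_1\in(0.40,0.43)\ \text{ on }\mathcal E(3/2). \tag{14}$$

### C.5 The Final Assignment

No ring school has filled so far, because every $m_\theta$ is at most $2t_1<1/4$. After phase 0, the functions $g_k$ are constant along the clocks, and every gap is at least $A_1/2-O(\iota a)$. Clear long cycles until $s_0$ fills, at $m_0=1/4$.

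By (7), $m_5=1/4+y_0$ at this point. By (14), school $s_5$ still has open seats, though fewer than $nA_1$ of them. Also, $z_0=\sqrt5A_1+O(\iota a)$.

Type 0 now points to $s_5$, which points back to type 0 as long as $z_0>0$. Type 0 has uniform tie-breakers, so removing up to $nA_1$ more of its applicants lowers $z_0$ by at most $A_1+O(\iota a)$. Type 0 therefore takes every remaining seat at $s_5$.

The type-5 applicants seated at $s_5$ are thus those with within-type ranks from $n/4+1$ to $n(1/2+y_0)$. All later type-5 applicants are unassigned. Consider the tie-breaker interval between the type-5 quantiles $1/2+0.45A_1$ and $1/2+0.55A_1$. By (10) and (14), every type-5 applicant in this interval is seated at $s_5$ on $\mathcal E(1)$ and is unassigned on $\mathcal E(3/2)$. This proves (ii). ∎

The example can also be made to satisfy AANP's rich-support condition, which asks that every priority held by a school's applicants be held by a positive share who rank it first. For each ring school and each of the two priorities, add $\lfloor\iota an\rfloor$ applicants who rank only that school and are eligible only there. These applicants can form only one-applicant cycles. Clearing such cycles as they arise changes the final seat counts by $O(\iota an)$, and the conclusion is unaffected.
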